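# The Optimal Bias–Variance Trade-off for $k$-Nearest Neighbor Estimation of Behavioral Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Behavioral entropy (BE) composes Shannon entropy with a probability weighting $w$. In reinforcement learning it is estimated from the $k$-nearest neighbor ($k$-NN) distances of $n$ samples. For Lipschitz $w$, the known bias bound contains the term $\sqrt{(\log n)/k}$, and no bias correction for fixed $k$ has been available. We construct an estimator from the same distances that replaces this term by $k^{-1/2}$ at variance $O(1/n)$, and by $((k+\log n)\log n)^{-1/2}$ in root mean squared error. It is consistent even for $k=1$. We prove that both rates are optimal among all estimators that average an arbitrary function of a sample point and its $k$ nearest neighbors. They are the endpoints of a sharp bias–variance trade-off, which we determine for weightings of every finite smoothness and for analytic weightings. For Prelec's weighting and $\xi$-Hölder densities in dimension $d$ with values in a compact subset of $(0,1)$, the error exponent improves from $\xi/(2\xi+d)$ to $\min\{\xi/d,1/2\}$, using $O(\log n)$ neighbors.

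## 1 Introduction

Entropy-based exploration in reinforcement learning (RL) often rewards a state according to the distances to its nearest neighbors (Liu & Abbeel, 2021). The average reward then estimates an entropy of the state distribution. For Shannon and Rényi entropies, an explicit correction makes such estimators consistent with a fixed number $k$ of neighbors (Kozachenko & Leonenko, 1987; Leonenko et al., 2008). Since applications keep $k$ small, it is natural to ask what $k$ neighbors can achieve for other objectives.

Suttle et al. (2025) recently extended the behavioral entropy of Suresh et al. (2024) to densities and studied a $k$-NN plug-in estimator. Their main result (their Theorem 2) concerns a Lipschitz weighting and a positive $\xi$-Hölder density on a compact subset of $\mathbb R^d$, with $\xi\le2$ and further conditions on two derivatives of the density. It states that the variance is $O(1/n)$ and that the bias is

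$$
O\Big((k/n)^{\xi/d}+(k/n)^{\min\{2/d,1\}}\log n+\sqrt{\log(n/\epsilon)/k}\Big), \tag{1}
$$

where $\epsilon$ is a confidence parameter. This is uninformative unless $k\gg\log n$, and no choice of $k$ makes it smaller in order than $((\log n)/n)^{\xi/(2\xi+d)}$. The authors note that no bias correction for fixed $k$ is known.

The general theory of $k$-NN estimators does not fill this gap. Singh & Póczos (2016) assume that an exact correction is given. Ryu et al. (2022), the work closest to our construction, obtain one whenever a certain inverse Laplace transform exists. This requires the integrand to continue analytically to a right half-plane, which fails for general Lipschitz weightings and for Prelec's weighting with a non-integer exponent. The weighted estimators of Berrett & Samworth (2023) are efficient over broad classes of smooth densities, but their general theorem needs a smooth integrand and a $k$ that grows as a power of $n$. Minimax lower bounds over all estimators (Birgé & Massart, 1995; Han et al., 2020) do not measure the cost of limiting $k$.

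In this paper we determine that cost. There are two difficulties. Removing the bias amplifies both the noise and the error caused by the variation of the density inside a $k$-NN ball. Also, a lower bound must allow for large summands that cancel in the average. We make three contributions.

- **Bias correction for every $k$.** For a weighting of smoothness $\tau$, we remove the middle term of (1) and replace the last by $((k+\log n)\log n)^{-\tau/2}$. For analytic weightings it becomes exponentially small in $k$.
- **Matching lower bounds.** No $k$-NN estimator improves on these terms at the same variance. The main tool is a Cramér–Rao inequality for complex perturbations of the density, whose exponential factor involves $k$ in place of $n$.
- **Rates for Prelec's weighting.** We obtain the exact order of the error when the density may cross the level $1$, and a polynomial improvement on (1) when it may not.

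## 2 Behavioral Entropy on Compact Domains

**Densities.** Let $\mathcal X\subset\mathbb R^d$ be compact and nonempty, and let $|\cdot|$ denote Lebesgue measure. We assume that for some $r_0,c_0,C_0>0$:

- **(X1)** for $x\in\mathcal X$ and $0<r\le r_0$, at least a fraction $c_0$ of the sphere $\partial B(x,r)$ lies in $\mathcal X$;
- **(X2)** $|\{x\in\mathcal X:\operatorname{dist}(x,\partial\mathcal X)\le r\}|\le C_0r$ for all $r>0$.

Convex bodies and closures of bounded Lipschitz domains qualify.

Fix $0<a<1/|\mathcal X|<b$, $\xi\in(0,2]$ and $L>0$. Let $\mathcal F$ be the class of $\xi$-Hölder densities on $\mathcal X$ with $a\le f\le b$. For $\xi\le1$, the Hölder condition is $|f(y)-f(x)|\le L\|y-x\|^\xi$. For $\xi>1$, it is $\|\nabla f\|\le L$ together with $|f(y)-f(x)-\nabla f(x)\cdot(y-x)|\le L\|y-x\|^\xi$. The bounds $a,b$ are treated as known.

**Weightings.** For a continuous weighting $w:[a,b]\to(0,\infty)$, put $\phi=-w\log w$. The behavioral entropy of Suttle et al. (2025) is

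$$
H^{B,w}(f)=\int_{\mathcal X}\phi(f(x))\,dx=\mathbb E_f\,G(\log f(X)),\qquad G(y)=e^{-y}\phi(e^y), \tag{2}
$$

where $G$ is defined on $I=[\log a,\log b]$.

**Definition 1.** Let $\tau>0$. A function is **$\tau$-smooth** if its derivative of order $j=\lceil\tau\rceil-1$ exists and is $(\tau-j)$-Hölder. A function $h$ has a **cusp of order $\tau$** at $t_0$ if, as $t\to0$,

$$
h(t_0+t)=Q(t)+S(t)+o(|t|^\tau),\qquad S(t)=\kappa_+t_+^\tau+\kappa_-t_-^\tau,
$$

where $t_\pm=\max\{\pm t,0\}$, $Q$ is a polynomial, and $S$ is not a polynomial.

Thus $1$-smooth means Lipschitz. If $w$ is $\tau$-smooth, so are $\phi$ and $G$. Cusps of every order occur: for $w(t)=t+(t-t_0)_+^\tau$ with $t_0\ne1/e$, the function $\phi$ has a cusp of order $\tau$ at $t_0$.

**Estimators.** Let $X_1,\dots,X_n$ be i.i.d. with density $f$, and let $1\le k<n$. Write $X_{i,j}$ for the $j$th nearest neighbor of $X_i$ among the other samples, and $R_{i,j}=\|X_i-X_{i,j}\|$.

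**Definition 2.** A **$k$-NN estimator** is a square-integrable statistic of the form

$$
T=\frac1n\sum_{i=1}^n\Psi(X_i,X_{i,1},\dots,X_{i,k}).
$$

The measurable function $\Psi$ is arbitrary and may depend on $n,k,w$ and $\mathcal F$.

This class contains all the one-sample nearest neighbor estimators cited above. We write $\operatorname{Bias}(T)$, $\operatorname{Var}(T)$ and $\operatorname{Err}(T)$ for the suprema over $f\in\mathcal F$ of the absolute bias, the variance and the root mean squared error. Positive constants $c,C$ may depend on $\mathcal X,a,b,\xi,L,w,\tau$. They never depend on $n,k,f$ or the tuning parameter $\ell$ introduced below.

## 3 Optimal $k$-Nearest Neighbor Estimation

Let $v_x(r)$ be one of the following two volumes, with the corresponding exponent $\nu$:

$$
v_x(r)=|B(x,r)\cap\mathcal X|,\quad \nu=\frac{\xi}{d};\qquad\text{or}\qquad v_x(r)=|B(x,r)|,\quad \nu=\frac{\xi\wedge1}{d}.
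$$

The second choice needs no knowledge of the support. Its smaller exponent for $\xi>1$ comes from the boundary of $\mathcal X$, which the analysis behind (1) does not treat.

We start from the Kozachenko–Leonenko estimate of $\log f(X_i)$,

$$
Y_i=-\log v_{X_i}(R_{i,k})-\lambda,\qquad \lambda=\sum_{j=k}^{n-1}\frac1j .
$$

Up to the variation of $f$ inside the ball, $Y_i$ equals $\log f(X_i)$ plus independent noise with characteristic function $1/M(\mathrm i\omega)$, where

$$
M(\zeta)=\prod_{j=k}^{n-1}(1-\zeta/j)\,e^{\zeta/j}.
$$

The effect of this noise can be undone exactly on trigonometric polynomials. Fix the period $P=|I|+2$. For a real trigonometric polynomial $g(y)=\sum_\omega g_\omega e^{\mathrm i\omega y}$, with $\omega\in(2\pi/P)\mathbb Z$, define

$$
\mathcal Mg(y)=\sum_\omega M(\mathrm i\omega)g_\omega e^{\mathrm i\omega y},\qquad \widehat H[g]=\frac1n\sum_{i=1}^n\mathcal Mg(Y_i). \tag{3}
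$$

The factors $M(\mathrm i\omega)$ are imaginary-order, finite-sample versions of the Rényi corrections of Leonenko et al. (2008). Cutting off high frequencies is classical in deconvolution (Carroll & Hall, 1988). The idea of estimating a nonsmooth functional through a trigonometric approximation is due to Lepski et al. (1999).

It remains to choose $g$. If $w$ is $\tau$-smooth, extend $G$ to a $\tau$-smooth function of period $P$ by Hermite interpolation across the gap, and let $\widehat G(\omega)$ be its Fourier coefficients. Fix an even $C^\infty$ function $\eta$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. For $\ell\ge1$, set

$$
G_N(y)=\sum_\omega\eta(\omega/N)\widehat G(\omega)e^{\mathrm i\omega y},\qquad \widehat H_\ell=\widehat H[G_N],\qquad N=\tfrac14\sqrt{\ell(k+\ell)}. \tag{4}
$$

Finally, let $\ell_n=1+\frac1{20}(\tau\wedge1)(\nu\wedge\frac12)\log n$.

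**Theorem 1.** *Let $w$ be $\tau$-smooth. There is $c_1>0$ such that, for $1\le k\le c_1n$ and $1\le\ell\le\ell_n$,*

$$
\operatorname{Bias}(\widehat H_\ell)\le C\Big[\big(\ell(k+\ell)\big)^{-\tau/2}+(k/n)^{\nu(\tau\wedge1)}\Big],\qquad
\operatorname{Var}(\widehat H_\ell)\le C\,\frac{1+e^{2\ell}k^{1-\tau}}{n}.
$$

*Moreover,*

$$
\operatorname{Err}(\widehat H_{\ell_n})\le C\Big[\big((k+\log n)\log n\big)^{-\tau/2}+(k/n)^{\nu(\tau\wedge1)}+n^{-1/2}\Big]. \tag{5}
$$

To compare with (1), take $\tau=1$ and $\nu=\xi/d$. The choice $\ell=1$ gives bias $O(k^{-1/2}+(k/n)^{\xi/d})$ and variance $O(1/n)$, uniformly in $k$. The choice $\ell=\ell_n$ improves the last term of (1) by a factor of order at least $\log n$, for every $k$.

The next theorem shows that the whole trade-off is unavoidable.

**Theorem 2.** *Let $w$ be $\tau$-smooth, and let $\phi$ have a cusp of order $\tau$ at $t_0\in(a,b)$. Suppose that $L$ is sufficiently large; any $L>0$ suffices if $t_0=1/|\mathcal X|$. Then, for all $1\le k<n$, all $\ell\ge1$ and every $k$-NN estimator $T$,*

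$$
\operatorname{Var}(T)\le\frac{e^{2\ell}k^{1-\tau}}n\quad\Longrightarrow\quad\operatorname{Bias}(T)\ge c\,\big(\ell(k+\ell)\big)^{-\tau/2}.
$$

A constant factor in the variance only shifts $\ell$ by a constant. The two theorems therefore match whenever $e^{2\ell}k^{1-\tau}\ge1$ and the term in $k/n$ does not dominate.

**Corollary 1.** *Under the assumptions of Theorem 2, the following hold.*

*(i) For large $n$, the infimum over all $k$-NN estimators satisfies*

$$
\inf_T\operatorname{Err}(T)\asymp\big((k+\log n)\log n\big)^{-\tau/2}.
$$

*If $\tau\le1$, this holds uniformly for $k\le(n^{2\nu}/\log n)^{1/(2\nu+1)}$. If $\tau>1$, it holds uniformly for $k\le n^\gamma$, for any fixed $\gamma<\min\{2\nu/(2\nu+\tau),1/\tau\}$.*

*(ii) Fix $k$ and a sequence $V_n\ge1$. There are $k$-NN estimators $T_n$ with $\operatorname{Var}(T_n)=O(V_n/n)$ and $\operatorname{Bias}(T_n)\to0$ if and only if $V_n\to\infty$.*

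Part (ii) settles the question of fixed-$k$ bias correction for these weightings. For analytic weightings the trade-off is exponential.

**Theorem 3.** *(i) Let $w$ be real-analytic near $[a,b]$. For $1\le k\le c_1n$ and $\ell\ge1$, there is a trigonometric polynomial $g$ such that*

$$
\operatorname{Bias}(\widehat H[g])\le C\big[e^{-c(k+\ell)}+e^\ell(k/n)^\nu\big],\qquad\operatorname{Var}(\widehat H[g])\le Ce^{2\ell}/n .
$$

*(ii) There is an increasing analytic $w$ such that, for all $1\le k<n$ and $\ell\ge1$, every $k$-NN estimator with $\operatorname{Var}(T)\le e^{2\ell}/n$ has $\operatorname{Bias}(T)\ge e^{-C(k+\ell)}$.*

In particular, if $\nu>1/2$, then $k\asymp\log n$ neighbors give error $O(n^{-1/2})$ for every analytic weighting. For some analytic weightings, $k=o(\log n)$ cannot. All proofs are in the appendix.

## 4 Prelec's Weighting and Exploration Rewards

**Rates for Prelec's weighting.** Prelec (1998) introduced $w(t)=\exp(-\beta(-\log t)^\alpha)$ for $t\le1$, with $\alpha,\beta>0$. To cover larger densities, we use the increasing extension

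$$
w(t)=\exp\big(\beta\operatorname{sgn}(\log t)\,|\log t|^\alpha\big). \tag{6}
$$

**Corollary 2.** *Let $w$ be given by (6).*

*(i) If $a<1<b$, $\alpha$ is not an odd integer and $L$ is sufficiently large, then Corollary 1 holds with $\tau=\alpha$. In particular, the optimal error for fixed $k$ has order $(\log n)^{-\alpha}$.*

*(ii) If $1\notin[a,b]$ or $\alpha$ is an odd integer, then an estimator (3) with $k\asymp\log n$ has error $O\big(((\log n)/n)^\nu+n^{-1/2}\big)$. One with $k=1$ has error $O(n^{-c})$.*

Part (ii) includes the case $b<1$, where no extension of Prelec's formula is needed. For example, with $\xi=2$, $d=3$ and known support it gives $n^{-1/2}$, whereas (1) gives at best $n^{-2/7}$.

**Exploration rewards.** The estimator (3) averages the per-state rewards $\mathcal Mg(Y_i)$. With $g=G_N$, each reward needs one $k$-NN distance and $O(N)$ precomputed coefficients. Conversely, Definition 2 covers every reward computed from a state and its $k$ nearest neighbors. For independently sampled states, Theorem 2 thus limits how accurately the average of any such reward can track BE.

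## 5 Conclusion

We determined how the number of neighbors and the variance together limit the bias of $k$-NN estimators of BE, and gave explicit estimators attaining this limit. Several limitations remain. We do not show that the term in $k/n$ is necessary, so optimality is not claimed where it dominates. The lower bound in Theorem 3 concerns one analytic weighting and does not show that Corollary 2(ii) is optimal. Finally, the samples are independent and the densities are bounded away from zero. Extending the results to RL trajectories is left open.

## A Appendix

### A.1 Proofs of the Upper Bounds

Fix $f\in\mathcal F$. For $x\in\mathcal X$, $q\in(0,1]$ and $s\le0$, define

$$
p_x(r)=\int_{B(x,r)\cap\mathcal X}f,\qquad r_x(q)=\min\{r:p_x(r)\ge q\},\qquad \theta_x(s)=s-\log v_x(r_x(e^s)).
$$

Thus $\theta_x(s)$ is the logarithm of the ratio of mass to volume for the ball of mass $e^s$ about $x$. We need to control both $\theta_x$ and its derivative.

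**Lemma 1.** *There are a constant $q_0\in(0,1)$ and nondecreasing functions $\delta_x:(0,1]\to[0,C]$, with $\int_{\mathcal X}\delta_x(q)\,dx\le Cq^\nu$, such that the following hold. We have $|\theta_x|\le C$ on $(-\infty,0]$. On $(-\infty,\log q_0]$, the function $\theta_x$ is Lipschitz and*

$$
|\theta_x(s)-\log f(x)|\le\delta_x(e^s)\ \text{ for all }s,\qquad |\theta_x'(s)|\le\delta_x(e^s)\ \text{ for almost all }s.
$$

*Proof.* By (X1), both $p_x(r)$ and $v_x(r)$ lie in $[cr^d,Cr^d]$ for $r\le\operatorname{diam}\mathcal X$. Hence $|\theta_x|\le C$ and $r_x(q)\le Cq^{1/d}$. Choose $q_0$ so that $r_x(q_0)\le r_0$ for all $x$ and $f$.

In polar coordinates, $p_x$ and $v_x$ are absolutely continuous, and on $(0,r_0]$ their derivatives lie in $[cr^{d-1},Cr^{d-1}]$. So $\theta_x$ is locally Lipschitz for $s\le\log q_0$. With $r=r_x(e^s)$,

$$
\theta_x(s)=\log\frac{p_x(r)}{v_x(r)},\qquad \theta_x'(s)=1-\frac{p_x(r)/v_x(r)}{p_x'(r)/v_x'(r)}\quad\text{a.e.}
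$$

The ratios $p_x/v_x$ and $p'_x/v'_x$ lie in $[c,b]$, so it suffices to bound their distances from $f(x)$.

If $\operatorname{dist}(x,\partial\mathcal X)>r$, they are the averages of $f$ over a ball and a sphere centered at $x$. The linear term cancels, so both are within $Lr^\xi$ of $f(x)$. Otherwise, for the first choice of volume they are still averages of $f$, and are within $Cr^{\xi\wedge1}$ of $f(x)$. For the second choice they are within $b$ of $f(x)$.

Adding the interior and boundary bounds gives a bounded nondecreasing function of $r$. By (X2), its integral over $x$ is at most $Cr^{\nu d}$ for bounded $r$. Evaluating a constant multiple of it at $r=Cq^{1/d}$ defines $\delta_x(q)$. ∎

Set $c_1=q_0/4$ and $\varepsilon=(k/n)^\nu$. Write $[g]_\gamma$ for the $\gamma$-Hölder constant of $g$ on $\mathbb R$.

**Lemma 2.** *Let $k\le c_1n$, let $g$ be a real trigonometric polynomial, and put $\psi=\mathcal Mg$ and $\Lambda=\|\psi\|_\infty+\|\psi'\|_\infty$. For $\gamma\in(0,1]$,*

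$$
\operatorname{Bias}(\widehat H[g])\le\sup_I|g-G|+C[g]_\gamma\varepsilon^\gamma+C\Lambda k^{-1/2}\varepsilon,\qquad \operatorname{Var}(\widehat H[g])\le C\Lambda^2/n.
$$

*Proof.* The variables $U_j=p_{X_1}(R_{1,j})$ are the order statistics of $n-1$ uniform variables and are independent of $X_1$. Almost surely $R_{1,j}=r_{X_1}(U_j)$. With $U_n=1$, Rényi's representation says that $E_j=j\log(U_{j+1}/U_j)$, for $1\le j<n$, are independent standard exponentials. Therefore

$$
Y_1=\theta_{X_1}(\log U_k)+Z,\qquad Z=-\log U_k-\lambda=\sum_{j=k}^{n-1}\frac{E_j-1}j .
$$

It follows that $\mathbb EZ^2\le2/k$ and $\mathbb Ee^{\mathrm i\omega Z}=1/M(\mathrm i\omega)$. Hence

$$
\mathbb E\,\psi(y+Z)=g(y)\quad\text{for all }y\in\mathbb R. \tag{7}
$$

We also have $e^{-\lambda}\le k/n\le q_0$ and $\mathbb EU_k^4\le24(k/n)^4$. Chernoff's bound gives

$$
\mathbb P(U_{k+1}>q_0)=\mathbb P(\operatorname{Bin}(n-1,q_0)\le k)\le e^{-cn}.
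$$

*Bias.* Put $\bar Y=\theta_{X_1}(-\lambda)$. By (7), $\mathbb E\psi(\bar Y+Z)=\mathbb Eg(\bar Y)$. Lemma 1 gives $\mathbb E|\bar Y-\log f(X_1)|\le C\varepsilon$. By (2) and Jensen's inequality,

$$
|\mathbb Eg(\bar Y)-H^{B,w}(f)|\le\sup_I|g-G|+C[g]_\gamma\varepsilon^\gamma .
$$

On the event $U_k\le q_0$, the derivative bound in Lemma 1 gives

$$
|Y_1-\bar Y-Z|\le|Z|\,\delta_{X_1}(\max\{U_k,k/n\}).
$$

Off this event, the left side is at most $C$. Integrating first over $X_1$, and then using Cauchy–Schwarz and $2\nu\le4$, we get

$$
\mathbb E|Y_1-\bar Y-Z|\le C\,\mathbb E\big[|Z|\max\{U_k,k/n\}^\nu\big]+Ce^{-cn}\le Ck^{-1/2}\varepsilon .
$$

Multiplying by $\|\psi'\|_\infty$ gives the last bias term.

*Variance.* The summands are dependent. Following Biau & Devroye (2015), we use two standard facts. The Efron–Stein inequality states that $\operatorname{Var}_fW\le\sum_j\mathbb E(W-W^{(j)})^2$ for statistics $W$ and $W^{(j)}$ such that $W^{(j)}$ does not depend on $X_j$. Stone's lemma states that, in the absence of ties, a point is among the $k$ nearest neighbors of at most $Ck$ others.

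Let $W=\sum_i\psi(Y_i)$, and compute $W^{(j)}$ after deleting $X_j$, keeping $\psi$ and $\lambda$ unchanged. Put $\Delta_i=\log v_{X_i}(R_{i,k+1})-\log v_{X_i}(R_{i,k})$. Then

$$
|W-W^{(j)}|\le\Lambda+\Lambda\sum_{i:\,X_j\in\{X_{i,1},\dots,X_{i,k}\}}\Delta_i .
$$

Each sum has at most $Ck$ terms, and each $i$ occurs for exactly $k$ values of $j$. By Cauchy–Schwarz,

$$
\operatorname{Var}_fW\le Cn\Lambda^2(1+k^2\mathbb E\Delta_1^2).
$$

Finally, Lemma 1 gives

$$
\Delta_1=E_k/k-\theta_{X_1}(\log U_{k+1})+\theta_{X_1}(\log U_k)\le CE_k/k+C\mathbf 1\{U_{k+1}>q_0\}.
$$

Since $\Delta_1\ge0$, we obtain $\mathbb E\Delta_1^2\le C/k^2$. ∎

**Lemma 3.** *We have $|M(\zeta)|\le e^{|\zeta|^2/k}$ for complex $\zeta$, and $|M(\mathrm i\omega)|\le e^{\pi|\omega|/2}$ for real $\omega$. If $g$ has frequencies in $[-N,N]$, then*

$$
\|\mathcal Mg\|_\infty\le C\exp\big(\min\{4N^2/k,\,2N\}\big)\|g\|_\infty .
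$$

*Proof.* The first bound follows from $\sum_{j\ge k}j^{-2}\le2/k$ and

$$
|(1-z)e^z|^2=(1-2\operatorname{Re}z+|z|^2)e^{2\operatorname{Re}z}\le e^{|z|^2}.
$$

The second follows from $\prod_{j\ge1}(1+\omega^2/j^2)=\sinh(\pi\omega)/(\pi\omega)\le e^{\pi|\omega|}$.

Write $M(\zeta)=\sum_jM_j\zeta^j$, so that $\mathcal Mg=\sum_jM_jg^{(j)}$. Cauchy's estimate on $|\zeta|=2N$ gives $|M_j|\le e^{4N^2/k}(2N)^{-j}$. Bernstein's inequality $\|g^{(j)}\|_\infty\le N^j\|g\|_\infty$ then gives $\|\mathcal Mg\|_\infty\le2e^{4N^2/k}\|g\|_\infty$. Alternatively, summing over frequencies gives

$$
\|\mathcal Mg\|_\infty\le C(1+N)e^{\pi N/2}\|g\|_\infty\le Ce^{2N}\|g\|_\infty .\qquad∎
$$

**Proof of Theorem 1.** Let $K$ be the Schwartz function with Fourier transform $\eta$. Then $G_N$ is the convolution of $G$ with $NK(N\cdot)$. We have $\int K=1$, $\int K'=0$ and $\int y^jK(y)\,dy=0$ for $j\ge1$. Together with Taylor's formula, this gives, for all $N>0$,

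$$
\|G_N-G\|_\infty\le CN^{-\tau},\qquad \|G_N\|_\infty+[G_N]_{\tau\wedge1}\le C,
$$

$$
\|G_N'\|_\infty\le CN^{1-\tau}\ \text{ if }\tau\le1,\qquad \|G_N'-G'\|_\infty\le CN^{1-\tau}\ \text{ if }\tau>1.
$$

Now take $N$ as in (4), and note that $N\le\ell\sqrt k$. If $\ell\le k$, then $4N^2/k\le\ell/2$. If $\ell>k$, then $2N\le3\ell/4$. So the factor in Lemma 3 is at most $Ce^{3\ell/4}$. We claim that, for $g=G_N$,

$$
\Lambda\le C\big(1+e^\ell k^{(1-\tau)/2}\big). \tag{8}
$$

The operator $\mathcal M$ commutes with differentiation. For $\tau\le1$ we therefore have $\Lambda\le Ce^{3\ell/4}(1+N^{1-\tau})$, which gives (8).

For $\tau>1$, put $N_0=\sqrt k/4\le N$ and write $G_N=G_{N_0}+(G_N-G_{N_0})$. By Lemma 3 at frequency $N_0$, the first part contributes at most $C$ to $\Lambda$. The second part and its derivative are bounded by $Ck^{(1-\tau)/2}$. This proves (8).

Lemma 2 with $\gamma=\tau\wedge1$ now gives the stated variance bound. Put $\mu=\nu\wedge\frac12$ and $\Xi=e^\ell k^{-\tau/2}(k/n)^\mu$. The same lemma gives

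$$
\operatorname{Bias}(\widehat H_\ell)\le C(N^{-\tau}+\varepsilon^{\tau\wedge1}+\Xi),\qquad \operatorname{Var}(\widehat H_\ell)^{1/2}\le C(n^{-1/2}+\Xi).
$$

Since $\ell_n\asymp\log n$, both remaining claims follow once we show that $\Xi\le C(N^{-\tau}+\varepsilon)$.

Let $\kappa=(\tau\wedge1)/10$, so that $e^\ell\le e\,n^{\kappa\mu/2}$. If $k\le n^{1-\kappa}$, then

$$
\Xi\le e^\ell\ell^\tau n^{-\kappa\mu}N^{-\tau}\le CN^{-\tau}.
$$

If $k>n^{1-\kappa}$, then $k\ge\sqrt n$, and $\varepsilon\ge n^{-2\kappa}$ because $\nu\le2$. Hence $\Xi\le e\,n^{(\kappa-\tau)/4}\le e\,n^{-2\kappa}\le e\,\varepsilon$. ∎

**Proof of Theorem 3(i).** Let $I^r$ denote the closed $r$-neighborhood of $I$ in $\mathbb R$. Choose $\delta\in(0,1/5)$ such that $G$ continues holomorphically to a neighborhood of $I^{5\delta}+\mathrm i[-\delta,\delta]$. Fix smooth cutoffs $\chi_0,\chi_1$ with values in $[0,1]$. The first equals $1$ on $I^\delta$ and is supported in $I^{2\delta}$. The second equals $1$ on $I^{4\delta}$ and is supported in $I^{5\delta}$.

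Put $N=\max\{\delta k,\ell\}/2$, and let $\chi$ be the convolution of $\chi_0$ with the centered Gaussian density of variance $\delta/N$. Then $\chi$ is entire and $|1-\chi|\le2e^{-\delta N/2}$ on $I$. Placing derivatives on $\chi_0$ shows that

$$
|\chi^{(j)}(y+\mathrm it)|\le Ce^{Nt^2/(2\delta)},\qquad 0\le j\le3.
$$

When $\operatorname{dist}(y,I)\ge4\delta$, the Gaussian tail gives an additional factor $e^{-2\delta N}$.

Let $\widetilde G$ be the $P$-periodic extension of the compactly supported function $G\chi\chi_1$. Its Fourier coefficients satisfy

$$
|\widetilde G_\omega|\le C(1+|\omega|)^{-3}\exp\Big(-\frac{\delta\min\{|\omega|,N\}^2}{2N}\Big). \tag{9}
$$

This is clear for $\omega=0$. Otherwise, integrate by parts three times, which leaves $\int(G\chi\chi_1)'''e^{-\mathrm i\omega y}\,dy$. The part outside $I^{4\delta}$ is $O(e^{-2\delta N})$. On $I^{4\delta}$, where $\chi_1=1$, shift the contour by $-\mathrm it\operatorname{sgn}\omega$, with $t=\delta\min\{|\omega|,N\}/N$. The vertical sides contribute $O(e^{-3\delta N/2})$. The horizontal side contributes $O(e^{-t|\omega|+Nt^2/(2\delta)})$. This proves (9).

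Take $g(y)=\sum_{|\omega|\le N}\widetilde G_\omega e^{\mathrm i\omega y}$. By (9), $\sup_I|g-G|\le Ce^{-\delta N/2}$ and $\|g'\|_\infty\le C$. If $N=\delta k/2$, the exponential in (9) cancels the bound $|M(\mathrm i\omega)|\le e^{\omega^2/k}$, so $\Lambda\le C$. If $N=\ell/2$, the bound $|M(\mathrm i\omega)|\le e^{\pi|\omega|/2}$ gives $\Lambda\le Ce^\ell$. Apply Lemma 2 with $\gamma=1$. ∎

### A.2 Proofs of the Lower Bounds

Bounding a change of expectation by a variance is the usual route to bias–variance lower bounds (Low, 1995; Derumigny & Schmidt-Hieber, 2023). Viewing bias as a polynomial approximation error is also well established (Paninski, 2003). The following lemma brings $k$ into these arguments. At $z=0$ it is the Cramér–Rao inequality, up to a constant.

**Lemma 4.** *Fix a closed ball $B_0$ in the interior of $\mathcal X$. Let $f_0$ be a density, and let $u\not\equiv0$ be continuous and supported in $B_0$, with $\int u=0$ and $a\le f_0\pm u\le b$. For a $k$-NN estimator $T$, define the polynomial*

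$$
m(z)=\int_{\mathcal X^n}T(x_1,\dots,x_n)\prod_{i=1}^n(f_0+zu)(x_i)\,dx_1\cdots dx_n .
$$

*There are $c_2\in(0,1]$ and $C$, depending only on $\mathcal X,B_0,a,b$, such that*

$$
|m'(z)|\le C\sqrt{n\operatorname{Var}_{f_0}T}\;e^{Ck|z|^2}\qquad\text{for all complex }|z|\le c_2 .
$$

*Proof.* *Step 1: reduction to a function of signs.* Draw i.i.d. pairs $(X_i^+,X_i^-)$ as follows. With probability $1-\|u\|_1$, call $i$ *frozen*, and draw a single point $X_i^+=X_i^-$ from the density proportional to $f_0-|u|$. Otherwise call $i$ *free*, and draw $X_i^\pm$ independently from the densities $2u_\pm/\|u\|_1$. Then $X_i^\pm$ has density $f_0\pm u$. Note that $f_0-|u|\ge a$.

For $\sigma\in\{\pm1\}^n$, consider the Fourier–Walsh expansion

$$
F(\sigma)=T(X_1^{\sigma_1},\dots,X_n^{\sigma_n})=\sum_{A\subset\{1,\dots,n\}}F_A\prod_{i\in A}\sigma_i ,
$$

whose coefficients depend on the pairs. If the signs are drawn independently with mean $z\in[-1,1]$, the selected points are i.i.d. with density $f_0+zu$. Hence

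$$
m(z)=\mathbb E\sum_AF_Az^{|A|},\qquad \mathbb E\sum_{A\ne\emptyset}F_A^2\le\operatorname{Var}_{f_0}T . \tag{10}
$$

The first identity extends to complex $z$ because both sides are polynomials. The inequality follows from Parseval's identity and the law of total variance at $z=0$.

*Step 2: locating the nonzero coefficients.* For each $i$ and each sign $s$, let $B_{i,s}$ be the smallest closed ball about $X_i^s$ containing $k$ frozen points with indices other than $i$. If there are fewer than $k$ such points, give it radius $\operatorname{diam}\mathcal X$. Let $\mathcal B$ be the family of these balls. It does not depend on $\sigma$, and almost surely each member contains at most $k+1$ frozen points.

Whenever $\sigma_i=s$, the $k$ nearest neighbors of $X_i^s$ lie in $B_{i,s}$. So the $i$th summand of $F$, multiplied by $\mathbf 1\{\sigma_i=s\}$, depends only on the signs of those pairs that meet $B_{i,s}$. Also, $F$ does not depend on the frozen signs. Therefore $F_A=0$ unless all indices in $A$ are free and a single ball of $\mathcal B$ meets all their pairs.

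For free $i$, let $J_i$ be the set of $j\ne i$ such that some ball of $\mathcal B$ meets both the $i$th and the $j$th pair. For frozen $i$, put $J_i=\emptyset$. Since $|A|\le2^{|A|-1}$,

$$
\sum_{A\ne\emptyset:\,F_A\ne0}|A|^2|z|^{2|A|-2}\le\sum_{i=1}^n\sum_{A'\subset J_i}(2|z|^2)^{|A'|}\le\sum_{i=1}^ne^{2|z|^2|J_i|}.
$$

By (10), Cauchy–Schwarz and exchangeability,

$$
|m'(z)|^2\le n\operatorname{Var}_{f_0}T\cdot\mathbb Ee^{2|z|^2|J_1|}. \tag{11}
$$

*Step 3: the size of $J_1$.* We show that

$$
\mathbb P(|J_1|\ge t)\le Ce^{-ct}\quad\text{for }t\ge Ck. \tag{12}
$$

We may assume $t\le n$. Condition on index $1$ being free and on the points $X_1^\pm\in B_0$. Let $V_d$ be the volume of the unit ball. Put $r=\rho(t/n)^{1/d}$, where the constant $\rho>0$ satisfies

$$
2\rho\le\operatorname{dist}(B_0,\partial\mathcal X),\qquad 4bV_d(2\rho)^d\le1/6 .
$$

For each $x\in\{X_1^+,X_1^-\}$, choose an $r/2$-net of $B(x,r)$ with at most $5^d$ points. Call the balls of radius $r/2$ about these points *test balls*. They lie in $\mathcal X$. The number of frozen points in a test ball is binomial with mean at least $(n-1)aV_d(r/2)^d\ge c_3t$, for a constant $c_3>0$. If $t\ge4k/c_3$, Chernoff's bound shows that every test ball contains more than $k+1$ frozen points, except with probability at most $2\cdot5^de^{-c_3t/8}$.

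A ball of radius at least $r$ that contains $x$ also contains a ball of radius $r$ centered in $B(x,r)$, obtained by shrinking it toward $x$. It therefore contains a test ball. Outside the exceptional event, every ball of $\mathcal B$ that meets the first pair thus has radius less than $r$, and lies in $B(X_1^+,2r)\cup B(X_1^-,2r)$.

The number of other pairs meeting this union is binomial with mean at most $4nbV_d(2r)^d\le t/6$. By Chernoff's bound, it is at least $t$ with probability at most $2^{-t}$. This proves (12).

Integrating (12) gives $\mathbb Ee^{2|z|^2|J_1|}\le e^{Ck|z|^2}+C$ when $|z|\le c_2$ and $c_2$ is small. Substitute this into (11). ∎

The next lemma is a local form of the classical inverse theorems of approximation theory. We use two facts about a $\tau$-smooth function on $[-1,1]$ and intervals $[-y,y]$ with $y\le1$ (DeVore & Lorentz, 1993). By Jackson's theorem, the function is uniformly within $C(y/D)^\tau$ on $[-y,y]$ of a polynomial of degree at most $D$, for $D\ge\lceil\tau\rceil$. By Bernstein's inequality, a polynomial $p$ of degree at most $D$ satisfies $|p^{(r)}|\le C_r(D/y)^r\sup_{[-y,y]}|p|$ on $[-y/2,y/2]$.

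**Lemma 5.** *Let $h$ be $\tau$-smooth on $[-1,1]$, with a cusp of order $\tau$ at $0$. There is $c>0$ such that, for all $y\in(0,1]$, all $D\ge1$ and every polynomial $p$ of degree at most $D$,*

$$
\sup_{[-y,y]}|h-p|\ge c\,(y/D)^\tau .
$$

*Proof.* Put $r=\lfloor\tau\rfloor+1$. Increasing $D$ by a bounded factor, assume that $D=r2^J$ for an integer $J\ge0$. Write the approximation error as $E(y/D)^\tau$. We may assume $E\le1$.

For $0\le j\le J$, choose $p_j$ of degree less than $r2^j$ with $|h-p_j|\le C(y2^{-j})^\tau$ on $[-y,y]$, taking a Taylor polynomial for $j=0$. Apply Bernstein's inequality to the differences in

$$
p=p_0+\sum_{j=1}^J(p_j-p_{j-1})+(p-p_J).
$$

Since $p_0^{(r)}=0$ and $r>\tau$, this gives $|p^{(r)}|\le C(D/y)^{r-\tau}$ on $[-y/2,y/2]$.

Let $\Delta_t^r$ denote the $r$th forward difference with step $t>0$. In Definition 1 we may take $\deg Q<r$. The function $S$ is continuous and not a polynomial, so one of its $r$th differences is nonzero. By homogeneity there is $x_0$ with $A=|\Delta_1^rS(x_0)|>0$. Hence $|\Delta_t^rh(tx_0)|\ge At^\tau/2$ for all small $t$.

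Take $t=\vartheta y/D$, with $\vartheta$ small enough that this holds and all nodes of the difference lie in $[-y/2,y/2]$. Writing $h=(h-p)+p$ and dividing by $(y/D)^\tau$, we obtain

$$
A\vartheta^\tau/2\le2^rE+C\vartheta^r .
$$

Since $r>\tau$, a small fixed $\vartheta$ gives $E\ge c$. ∎

**Proof of Theorem 2.** Choose a smooth density $f_0$ with values in $(a,b)$ that equals $t_0$ on a small interior ball $B_0$. For instance, take $f_0=t_0\chi+t_1(1-\chi)$, where $\chi$ is a smooth cutoff with small support and the normalizing constant $t_1$ is close to $1/|\mathcal X|$.

Let

$$
u(x)=u_0(x-x_1)-2^du_0(2(x-x_2)),
$$

where $u_0\ge0$ is a nonzero smooth bump and the two terms have disjoint supports in $B_0$. Then $\int u=0$, and the numbers $\mu_\pm=\int u_\pm^\tau$ satisfy $\mu_-=2^{d(\tau-1)}\mu_+$. If $u_0$ is small and $L$ is large, then $f_0+zu\in\mathcal F$ for all $z\in[-1,1]$. If $t_0=1/|\mathcal X|$, then $f_0$ is constant, and scaling $u_0$ achieves this for any $L>0$.

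The function $h(z)=H^{B,w}(f_0+zu)$ is $\tau$-smooth on $[-1,1]$. Let $S$ be the cusp term of $\phi$. Up to a polynomial and an error $o(|z|^\tau)$, the function $h$ equals

$$
\widetilde S(z)=\int S(zu(x))\,dx=\mu_+S(z)+\mu_-S(-z).
$$

If $\tau\ne1$, then $\mu_+\ne\mu_-$, and $S(z)$ is a linear combination of $\widetilde S(z)$ and $\widetilde S(-z)$. If $\tau=1$, then $\widetilde S$ is a nonzero multiple of $|z|$. In both cases $\widetilde S$ is not a polynomial, so Lemma 5 applies to $h$.

Put $\varrho=c_2\sqrt{\ell/(k+\ell)}$, so that $c_2/\sqrt2\le\sqrt k\,\varrho\le\sqrt\ell$. For $|z|\le\varrho$, Lemma 4 and the variance assumption give

$$
|m(z)-m(0)|\le Ce^{C\ell}\varrho\,k^{(1-\tau)/2}=Ce^{C\ell}\varrho^\tau(\sqrt k\,\varrho)^{1-\tau}\le C'e^{C'\ell}\varrho^\tau .
$$

By Cauchy's estimates, the Taylor polynomial of $m$ of degree $D$ is within $C'e^{C'\ell}\varrho^\tau2^{-D}$ of $m$ on $[-\varrho/2,\varrho/2]$. Lemma 5 now yields

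$$
\operatorname{Bias}(T)\ge\sup_{[-\varrho/2,\varrho/2]}|m-h|\ge\varrho^\tau\big(cD^{-\tau}-C'e^{C'\ell}2^{-D}\big).
$$

Take $D=\lceil C''\ell\rceil$, with $C''$ so large that the second term is at most half the first for every $\ell\ge1$. The bias is then at least a constant times $(\varrho/\ell)^\tau=c_2^\tau(\ell(k+\ell))^{-\tau/2}$. ∎

**Proof of Theorem 3(ii).** Let $f_0=t_0=1/|\mathcal X|$. Choose a smooth $u_1$ supported in an interior ball, with $\int u_1=0$ and $u_1=1$ on a set of measure $\mu>0$. Put $u=\rho u_1$, with $\rho>0$ so small that $f_0\pm u\in\mathcal F$. Let $y=c_2/8$ and

$$
\phi(t)=\phi_1(t)+\frac{\kappa}{1+(t-t_0)^2/(\rho y)^2},
$$

where $\phi_1$ is affine with positive slope and maps $[a,b]$ into $(0,1/e)$. For small $\kappa>0$, the function $\phi$ is increasing on $[a,b]$ and takes values in $(0,1/e)$. Inverting $x\mapsto-x\log x$ on $(0,1/e)$ gives an increasing analytic $w$ with $\phi=-w\log w$.

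We have

$$
h(z):=H^{B,w}(f_0+zu)=\text{const}+\kappa\,\Phi(z^2/y^2),\qquad \Phi(s)=\int_{\mathcal X}\frac{dx}{1+s\,u_1(x)^2}.
$$

For $s\in[0,1]$ and integers $D\ge1$,

$$
\frac{|\Phi^{(D)}(s)|}{D!}=\int_{\mathcal X}\frac{u_1^{2D}}{(1+su_1^2)^{D+1}}\ge\mu2^{-D-1}.
$$

Let $p$ have degree less than $D$, and consider the divided difference of $\Phi-p$ at the $D+1$ Chebyshev extreme points of $[0,1]$. It equals $\Phi^{(D)}(s)/D!$ for some $s\in[0,1]$. The absolute values of its weights sum to $2^{2D-1}$, the leading coefficient of the Chebyshev polynomial on $[0,1]$. Hence $\sup_{[0,1]}|\Phi-p|\ge\mu8^{-D}$. Taking even parts shows that every polynomial of degree less than $2D$ differs from $h$ by at least $\kappa\mu8^{-D}$ somewhere on $[-y,y]$.

By Lemma 4 and Cauchy's estimates, $m$ is within $Ce^{\ell+Ck}8^{-2D}$ of such a polynomial on $[-y,y]$. Therefore

$$
\operatorname{Bias}(T)\ge8^{-D}\big(\kappa\mu-Ce^{\ell+Ck}8^{-D}\big).
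$$

Take $D=\lceil C'(k+\ell)\rceil$ with $C'$ large. ∎

### A.3 Proofs of the Corollaries

**Proof of Corollary 1.** (i) In the stated ranges of $k$, the first term of (5) dominates the other two up to a constant. This gives the upper bound. For the lower bound, we may assume $\operatorname{Err}(T)\le1$. Then $\operatorname{Var}(T)\le1\le e^{2\ell}k^{1-\tau}/n$ for $\ell=(1+\tau)\log n$, and Theorem 2 applies.

(ii) If $V_n\to\infty$, use Theorem 1 with $\ell=\min\{\ell_n,1+\frac12\log V_n\}$. If $V_n$ is bounded along a subsequence, Theorem 2 with a constant $\ell$ bounds the bias away from zero along that subsequence. ∎

**Proof of Corollary 2.** (i) The function $\operatorname{sgn}(y)|y|^\alpha$ is $\alpha$-smooth on compact intervals, and hence so is $w$. As $t\to0$,

$$
\phi(1+t)=-\beta\operatorname{sgn}(t)|t|^\alpha+o(|t|^\alpha).
$$

This is a cusp of order $\alpha$ unless $\alpha$ is an odd integer, so Corollary 1 applies.

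(ii) Here $w$ is analytic near $[a,b]$. For the first claim, apply Theorem 3(i) with $\ell=1$ and $k=\lceil C\log n\rceil$, where $C$ is large. For the second, apply it with $k=1$ and $\ell=1+\frac12(\nu\wedge\frac12)\log n$. ∎
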